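# A MAXIMUM PRINCIPLE FOR CRITICAL PROCESSES OF OPTIMAL CONTROL PROBLEMS WITH STATE AND MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonsmooth maximum principle with pure state and mixed constraints is known for local minimizers. We prove it, Weierstrass condition included, for processes that are merely critical in the sense of metric critical point theory, with a weighted $L^1$ distance between controls. The data are assumed Lipschitz, and the set of feasible controls is assumed Lipschitz in the state. Criticality is graded by a dimension $k$. The transversality condition involves a convex combination of at most $k+1$ limiting terms, and this number is sharp. For $k=0$ the endpoint set may be any closed set, and the result contains the principle of Biswas and de Pinho [*ESAIM: COCV* **21** (2015) 939–957]. For $k\ge1$ the endpoint set must have a retraction property, which convex sets and smooth manifolds have. As an application we obtain normal extremals at minimax levels for problems with a fixed initial state, a free final state, bounded controls, a smooth inward pointing state constraint and a unique maximizer of the Hamiltonian.

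**Mathematics Subject Classification.** 49K15, 34A60, 58E05.

*Keywords and phrases.* Optimal control, state and mixed constraints, maximum principle, weak slope, mountain pass.

## 1. INTRODUCTION

The maximum principle [24] was extended to nonsmooth data by Clarke [10]. Its adjoint inclusion was later refined to the partially convexified Euler–Lagrange form (see [11, 17, 22, 27]). Clarke and de Pinho [12] used this theory to treat nonsmooth mixed constraints.

Biswas and de Pinho ([4], Thm. 4.1) added a pure state constraint. They obtained an adjoint inclusion with joint subdifferentials in state and control, together with the Weierstrass condition. Boccia, de Pinho and Vinter [5] treated the same class of problems under weaker, stratified hypotheses. Other work weakens or removes the regularity of the mixed constraints [2, 15, 21, 23]. All these results concern local minimizers.

Many extremals are not minimizers. A mountain pass between two locally optimal strategies is an example. For a continuous function on a metric space, such points are described by the vanishing of the *weak slope* of Degiovanni and Marzocchi [14] (see also [13, 18, 19]). Stationarity conditions for nonsmooth critical points are given in [8, 9], and Morse theory for smooth control systems is developed in [26]. To our knowledge, the nonsmooth maximum principle has not been proved at critical points. The usual proofs compare the reference process with individual competitors. To exclude criticality one must improve all nearby processes at once, continuously, and without violating any constraint.

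In this paper we remove the minimality hypothesis from the theorem of [4]. Roughly, a process is *$k$-critical* if nearby $k$-dimensional families of admissible processes cannot always be pushed down at a linear rate. Local minimizers are $0$-critical, and $\infty$-critical means zero weak slope. Under the Lipschitz hypotheses of Section 2, a $k$-critical process satisfies the maximum principle with a convex combination of at most $k+1$ terms in the transversality condition. This bound is reminiscent of Morse index estimates at minimax points [20].

There are two restrictions. For $k\ge1$ we need a retraction property of the endpoint set. Also, as in [4], our hypotheses concern all feasible controls, so we do not obtain the stratified statements of [5, 12]. We claim no novelty for minimizers.

Several tools in the proof are borrowed. The reduction to a differential inclusion comes from [12]. Distance penalties, quadratic inf-convolutions and chattering are standard (see [10, 27]). The retraction onto trajectories follows Bressan, Cellina and Fryszkowski [6]. The main new step is a continuous choice of limiting subgradients along a family. In the integral term we patch subgradients together in time, using the selection theorem of Bressan and Colombo [7], so no averaging is needed. At the endpoints we average them, and the dimension of the family limits the number of terms.

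Section 2 describes the problem and Section 3 collects auxiliary results. The main results are stated in Section 4 and proved in Sections 5 and 6.

**Notation:** $B$ is the closed unit ball and $d_A$ is the distance to $A$. Limiting and Clarke subdifferentials and normal cones are written $\partial^L,\partial^C,N^L,N^C$ (see [27]), and $\partial^L\varphi(A)=\bigcup_{a\in A}\partial^L\varphi(a)$. The set of convex combinations of at most $j$ points of $A$ is $\operatorname{co}_jA$, with $\operatorname{co}_\infty=\operatorname{co}$. The pair of endpoints of an arc $x$ is $\hat x$. The finite nonnegative Borel measures on the time interval form $C^\oplus$.

For $k\in\{0,1,\dots,\infty\}$, a *$k$-space* is a separable metric space of covering dimension at most $k$. We use two facts from [16]. Subspaces of $k$-spaces are $k$-spaces. Every open cover of a $k$-space has a subordinate locally finite partition of unity with at most $k+1$ nonzero members at each point.

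## 2. PROBLEM AND ASSUMPTIONS

Problem $(P)$ has the cost
$$J(x,u)=l(\hat x)+\int_{t_0}^{t_1}L(t,x(t),u(t))\,dt$$
and the constraints
$$\dot x(t)=f(t,x(t),u(t)),\quad (x(t),u(t))\in S(t)\quad\text{a.e.},$$
$$h(t,x(t))\le0\quad\text{for all }t\in[t_0,t_1],\qquad \hat x\in E.$$
Here $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. The problem of [4] corresponds to
$$S(t)=\{(x,u):u\in U,\ b(t,x,u)=0,\ g(t,x,u)\le0\}.\tag{2.1}$$
A process is *admissible* if $x\in W^{1,1}$, $u$ is measurable, the constraints hold and the running cost is integrable.

Fix an admissible process $(x^*,u^*)$, not assumed optimal, and $\varepsilon\in(0,\infty]$. Let $e^*$ be the pair of endpoints of $x^*$, and put
$$X_\varepsilon(t)=\{x:|x-x^*(t)|\le\varepsilon\},\qquad S(t,x)=\{u:(x,u)\in S(t)\},$$
$$S^*_\varepsilon(t)=\{(x,u)\in S(t):x\in X_\varepsilon(t)\}.$$

Our basic assumptions are:

- $f$, $L$ and the graph of $S$ are $\mathcal L\times\mathcal B$-measurable;
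- $E$ and the sets $S_\varepsilon^*(t)$ are closed, and $l$ is locally Lipschitz;
- $(f,L)(t,\cdot,\cdot)$ is Lipschitz near $(x^*(t),u^*(t))$ for almost every $t$.

We also impose the following.

**[H1]** There are measurable functions $c_x\ge0$ and $c_u>0$ such that, for almost every $t$ and all $(x,u),(x',u')\in S_\varepsilon^*(t)$,
$$|(f,L)(t,x,u)-(f,L)(t,x',u')|\le c_x(t)|x-x'|+c_u(t)|u-u'|.$$

**[H2]** There is a measurable $c_S\ge0$, with $c_x+c_uc_S$ integrable, such that for almost every $t$,
$$S(t,x)\subset S(t,x')+c_S(t)|x-x'|B\qquad\text{for all }x,x'\in X_\varepsilon(t).$$

**[H3]** On $\{(t,x):x\in X_\varepsilon(t)\}$, the function $h$ is upper semicontinuous, and it is Lipschitz in $x$ uniformly in $t$.

Let $\mathcal A$ be the set of admissible processes with $x(t)\in X_\varepsilon(t)$ for all $t$ and $c_u|u-u^*|\in L^1$. Define
$$\Delta((x,u),(x',u'))=|x(t_0)-x'(t_0)|+\int_{t_0}^{t_1}c_u(t)|u(t)-u'(t)|\,dt.$$
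By Gronwall's lemma, a multiple of $\Delta$ dominates the $W^{1,1}$ distance between trajectories. Hence $(\mathcal A,\Delta)$ is a complete separable metric space on which $J$ is continuous.

**Definition 2.1.** The *$k$-slope* $|dJ|_k(z)$ at $z\in\mathcal A$ is the supremum of the numbers $\sigma\ge0$ for which some $\delta>0$ has the following property. For every $k$-space $\Pi$, every continuous $\phi:\Pi\to\mathcal A$ with $\Delta(\phi,z)<\delta$ and every continuous $s:\Pi\to[0,\delta]$, there is a continuous $\psi:\Pi\to\mathcal A$ such that
$$\Delta(\psi,\phi)\le s,\qquad J(\psi)\le J(\phi)-\sigma s\qquad\text{on }\Pi.$$
The process $z$ is *$k$-critical* if $|dJ|_k(z)=0$.

The $k$-slope is lower semicontinuous in $z$ and nonincreasing in $k$. Taking $\Pi$ to be a point shows that strong and $W^{1,1}$ local minimizers are $0$-critical. Taking $\Pi$ to be the product of a ball of $\mathcal A$ with $[0,\delta]$ shows that $|dJ|_\infty$ is the weak slope of [14].

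Our last assumption depends on $k$.

**[H4]** There are a neighbourhood $W$ of $e^*$ and a constant $c_E$ such that, for every continuous map $e$ from a $k$-space into $W$, some continuous map $e'$ into $E$ satisfies $|e'-e|\le c_E\,d_E(e)$.

**Remark 2.2.** For $k=0$, [H4] holds for every closed set. Cover $\{d_E(e)>0\}$ by the open sets $\{|e-a|<2d_E(e)\}$, $a\in E$. A partition of unity with one nonzero member at each point gives a locally constant choice $e'=a$. Elsewhere put $e'=e$.

For every $k$, [H4] holds if there is a continuous $r_E:W\to E$ with $|r_E(e)-e|\le c_Ed_E(e)$. This is a local form of the $\mathcal L$-retract property of [3]. It covers convex sets, $C^1$ submanifolds, and graphs and epigraphs of Lipschitz functions.

**Remark 2.3.** The hypotheses of Theorem 4.1 in [4] imply [H1]–[H3] after $\varepsilon$ is reduced. Here the Lipschitz conditions of [4] are read as holding near the points where subdifferentials are taken.

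Only [H2] needs an argument. In the notation of [4], the Mangasarian–Fromovitz hypothesis gives the bounded slope condition (see [12]):
$$|\alpha|\le k_S|\beta|\quad\text{for }(\alpha,\beta)\in N^L_{S(t)}(x,u),\ |x-x^*(t)|<\varepsilon,$$
where $k_S=M(k_x^b+k_x^g)$. Set $c_S=1+k_S$ and $c_u=1+k_u^f+k_u^L$. Their product is integrable under the assumptions of [4].

Given $x,x'\in X_{\varepsilon/4}(t)$ and $u\in S(t,x)$, minimize $c_S|a-x'|+|w-u|$ over $(a,w)\in S^*_\varepsilon(t)$. The minimum is at most $c_S|x-x'|$, so $|a-x^*(t)|<\varepsilon$. If $a\ne x'$, there is a limiting normal with $|\alpha|=c_S$ and $|\beta|\le1$, which is impossible. Thus $a=x'$, and [H2] follows.

## 3. AUXILIARY RESULTS

In this section $L^1$ refers to an interval $[0,T]$. A set $\mathcal D\subset L^1$ is *decomposable* if $1_Av+1_{A^c}w\in\mathcal D$ whenever $v,w\in\mathcal D$ and $A$ is measurable. The first result combines Theorem 3 and Proposition 4 of [7].

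**Theorem 3.1.** *Let $\Pi$ be a separable metric space. Let $\mathcal G$ be a lower semicontinuous multifunction from $\Pi$ to $L^1([0,T];\mathbb R^N)$ with closed decomposable values. Let $g:\Pi\to L^1([0,T];\mathbb R^N)$ and $\chi:\Pi\to L^1([0,T];\mathbb R)$ be continuous. Suppose that for each $\pi$ some $v\in\mathcal G(\pi)$ satisfies $|v-g(\pi)|<\chi(\pi)$ a.e. Then $\mathcal G$ has a continuous selection with $|v(\pi)-g(\pi)|\le\chi(\pi)$ a.e. for every $\pi$.*

Next comes a parametric form of chattering.

**Lemma 3.2.** *Let $\Pi$ be a metric space, and let $g:\Pi\to L^1([0,T];\mathbb R^N)$ and $\chi:\Pi\to(0,\infty)$ be continuous. There is a continuous $\kappa:\Pi\to[1,\infty)$ such that, for every $\pi$ and every interval $I\subset[0,1)$, the set $A=\{t:\kappa(\pi)t\bmod1\in I\}$ satisfies*
$$\max_t\Big|\int_0^t(1_A-|I|)\,g(\pi)\,ds\Big|\le\chi(\pi).$$

*Proof.* The primitive of $1_A-|I|$ is bounded by $1/\kappa$. For any $g_0\in C^1$, integration by parts bounds the left side by
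$$\|g(\pi)-g_0\|_1+(\|g_0\|_\infty+\|\dot g_0\|_1)/\kappa.$$
So each point has a neighbourhood on which all frequencies above some threshold work. Average these thresholds with a partition of unity. At each point the average is at least the smallest active threshold. $\square$

For $\varphi:\mathbb R^N\to\mathbb R$ and $r>0$, let
$$\varphi^r(z)=\min_a\{\varphi(a)+|z-a|^2/(2r)\}.$$
Let $D^r\varphi(z)$ be the set of vectors $(z-a)/r$ for which $a$ attains this minimum.

**Lemma 3.3.** *Let $\varphi$ be Lipschitz of rank $c$. Then so is $\varphi^r$, and $0\le\varphi-\varphi^r\le c^2r/2$. The multifunction $D^r\varphi$ has nonempty values and closed graph. If $\xi\in D^r\varphi(z_0)$, then $\xi\in\partial^L\varphi(z_0-r\xi)$, $|\xi|\le c$, and*
$$\varphi^r(z+b)\le\varphi^r(z)+\langle\xi,b\rangle+\frac{|b|^2}{2r}+2c|z-z_0|\qquad\text{for all }z,b.\tag{3.1}$$

*Proof.* The first assertions follow directly from the definition. Minimality of $a=z_0-r\xi$ makes $\xi$ a proximal subgradient of $\varphi$ at $a$. Using the same $a$ to estimate $\varphi^r(z_0+b)$ gives (3.1) for $z=z_0$. The Lipschitz property of $\varphi^r$ then gives it for all $z$. $\square$

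## 4. NONSMOOTH MAXIMUM PRINCIPLES FOR (P)

Write $H(t,x,u,q,\lambda_0)=\langle q,f(t,x,u)\rangle-\lambda_0L(t,x,u)$. We use Clarke's hybrid subdifferential
$$\partial_x^>h(t,x)=\operatorname{co}\{\lim\gamma_i:\gamma_i\in\partial_x^Ch(t_i,x_i),\ (t_i,x_i)\to(t,x),\ h(t_i,x_i)>0\}.$$
When $x=x^*(t)$, upper semicontinuity forces $h(t_i,x_i)\to h(t,x^*(t))=0$ along any such sequence.

**Theorem 4.1.** *Let $k\in\{0,1,\dots,\infty\}$. Suppose that the basic assumptions and [H1]–[H4] hold, and that $(x^*,u^*)$ is $k$-critical. Then there are $p\in W^{1,1}$, $\mu\in C^\oplus$, a bounded Borel function $\gamma$ and $\lambda_0\ge0$ such that*

(i) $\lambda_0+\|p\|_\infty+\|\mu\|>0$;

(ii) *for almost every $t$,*
$$\dot p(t)\in\operatorname{co}\big\{\alpha:(\alpha,0)\in\partial^L_{x,u}(-H)(t,x^*(t),u^*(t),q(t),\lambda_0)+N^L_{S(t)}(x^*(t),u^*(t))\big\};$$

(iii) *for almost every $t$ and all $u\in S(t,x^*(t))$,*
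$$H(t,x^*(t),u,q(t),\lambda_0)\le H(t,x^*(t),u^*(t),q(t),\lambda_0);$$

(iv) $(p(t_0),-q(t_1))\in\operatorname{co}_{k+1}\big(\lambda_0\partial^Ll(e^*)+N_E^L(e^*)\big)$;

(v) $\gamma(t)\in\partial_x^>h(t,x^*(t))$ *$\mu$-a.e.;*

(vi) $\operatorname{supp}\mu\subset\{t:h(t,x^*(t))=0\}$.

*Here*
$$q(t)=p(t)+\int_{[t_0,t)}\gamma\,d\mu\quad(t<t_1),\qquad q(t_1)=p(t_1)+\int_{[t_0,t_1]}\gamma\,d\mu.\tag{4.1}$$

Condition (ii) implies the inclusion $(-\dot p,0)\in\partial^C_{x,u}H-N^C_{S(t)}$ of [4]. By Remarks 2.2 and 2.3, the case $k=0$ therefore yields conditions (i)–(vi) of Theorems 4.1 and 4.2 in [4]. Compactness of $U$, hypothesis [N] of [4] and continuity of $h$ in $t$ are not needed.

The explicit multiplier form also persists for every $k$. Suppose that $S$ is given by (2.1), that the Mangasarian–Fromovitz hypothesis of [4] holds, and that $b,g$ are strictly differentiable along the process. Each limiting normal is then
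$$(n_x,n_u)=\nabla\langle\gamma^b,b\rangle+\nabla\langle\gamma^g,g\rangle+(0,\nu),$$
with $\nu\in N_U^L$, $\gamma^g\ge0$, $\langle\gamma^g,g\rangle=0$ and $|(\gamma^b,\gamma^g)|\le M|n_u|$. The normals occurring in (ii) have $|n_u|\le|q|k_u^f+\lambda_0k_u^L$. Taking convex combinations and a measurable selection gives
$$(-\dot p,\nu)\in\partial^C_{x,u}H-\nabla\langle\gamma^b,b\rangle-\nabla\langle\gamma^g,g\rangle,$$
with $\nu\in N_U^C$ and $|(\gamma^b,\gamma^g)|\le M(|q|k_u^f+\lambda_0k_u^L)$.

The number $k+1$ in (iv) cannot be lowered.

**Example 4.2.** Let $1\le k<\infty$. Let $\xi_0,\dots,\xi_k$ be the vertices of a simplex in $\mathbb R^k$ with $0$ in its interior. Take $h\equiv-1$ and
$$J=\min_i\langle\xi_i,x(1)\rangle+\tfrac12\int_0^1|u|^2dt,\qquad \dot x=u\in B,\quad x(0)=0.$$
For small $\delta$, let $\phi(\pi)$ be the process with constant control $\pi\in\delta B$. Then $J(\phi(\pi))<0$ for $\pi\ne0$, so the zero process is not a local minimizer.

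It is, however, $k$-critical. Otherwise Definition 2.1, with $s(\pi)=\delta-|\pi|$, gives a map $\psi$ that has negative cost everywhere and equals $\phi$ on the boundary sphere. By Brouwer's theorem some $\psi(\pi)$ has $x(1)=0$. Its cost is nonnegative, a contradiction.

For this process (vi) gives $\mu=0$ and (iii) gives $p=0$, so $\lambda_0>0$. The limiting subdifferential of the terminal cost at $0$ is $\{\xi_0,\dots,\xi_k\}$. All $k+1$ vertices are needed to represent $0$.

Critical processes arise from minimax problems. Let $\Pi$ be a compact $k$-space, $\Pi_0\subset\Pi$ a nonempty closed set, and $\phi_0:\Pi\to\mathcal A$ a continuous map. Let $\mathcal F$ be the set of continuous maps $\Pi\to\mathcal A$ that agree with $\phi_0$ on $\Pi_0$. Suppose that
$$c^*:=\inf_{\phi\in\mathcal F}\max_\Pi J(\phi)>\max_{\Pi_0}J(\phi_0).\tag{4.2}$$

**Proposition 4.3.** *Suppose that the basic assumptions, [H1]–[H3] and (4.2) hold. Then there are $z_i\in\mathcal A$ with $J(z_i)\to c^*$ and $|dJ|_k(z_i)\to0$. If the infimum is attained at $\phi$, then $\phi(\Pi)$ contains a $k$-critical process of cost $c^*$.*

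Under the following conditions the infimum need not be attained.

**[A1]** [H1] and [H2] hold with $\varepsilon=\infty$ and constant $c_x,c_u,c_S$. The sets $S(t,x)$ lie in one compact set. The functions $f,L$ are bounded on bounded sets and locally Lipschitz in $(x,u)$. Moreover $E=\{x_0\}\times\mathbb R^n$.

**[A2]** $h=h(x)$ is of class $C^1$ and $h(x_0)<0$. Whenever $h(x)=0$,
$$\operatorname*{ess\,sup}_t\ \min_{u\in S(t,x)}\langle\nabla h(x),f(t,x,u)\rangle<0.$$

**[A3]** For almost every $t$ and all $x,q$, the function $H(t,x,\cdot,q,1)$ has exactly one maximizer on $S(t,x)$.

For instance, [A3] holds if $f$ is affine in $u$, $L$ is strictly convex in $u$ and $S(t,x)$ is convex.

**Theorem 4.4.** *Suppose that the basic assumptions and [A1]–[A3] hold.*

(a) *If (4.2) holds, some admissible process of cost $c^*$ satisfies (i)–(vi) with $\lambda_0=1$.*

(b) *Suppose that two distinct strict local minimizers of $J$ on $\mathcal A$ are joined by a path in $\mathcal A$. Then a third admissible process, of greater cost than both, satisfies (i)–(vi) with $\lambda_0=1$ and $k=1$.*

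## 5. PROOF OF THEOREM 4.1

We first prove a quantitative result for the problem
$$(Q)\qquad J(x)=l(\hat x),\qquad \dot x(t)\in F(t,x(t))\ \text{ a.e.},\qquad h(t,x(t))\le0,\qquad\hat x\in E,$$
on $[0,T]$. Here $F$ has nonempty closed values, is measurable in $t$, and satisfies
$$F(t,x)\subset F(t,x')+|x-x'|B\qquad\text{for all }x,x'.$$
The functions $l$ and $h(t,\cdot)$ are globally Lipschitz of rank $c_0$, and $h$ is upper semicontinuous. Slopes are computed on the set of admissible arcs, with the norm $\|x\|=|x(0)|+\|\dot x\|_1$.

**Proposition 5.1.** *Let $x^*$ be admissible for $(Q)$ and assume [H4]. There is a constant $C_*$, depending only on $T,c_0,c_E$, with the following property. If $\sigma:=C_*|dJ|_k(x^*)$ is finite, then there are $\lambda_0\ge0$, $p$, $\mu$, $\gamma$ satisfying (v), (vi) and, with $q$ as in (4.1),*

(a) $1-\sigma\le\lambda_0+\|\mu\|+|(p(0),q(T))|\le1+\sigma$;

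(b) $\dot p(t)\in\operatorname{co}\{\alpha:(\alpha,\beta)\in N^L_{\operatorname{Gr}F(t,\cdot)}(x^*(t),\dot x^*(t))\text{ for some }\beta\in q(t)+\sigma B\}$ *a.e.;*

(c) $\langle q(t),v-\dot x^*(t)\rangle\le\sigma|v-\dot x^*(t)|$ *for all $v\in F(t,x^*(t))$, a.e.;*

(d) $(p(0),-q(T))\in\operatorname{co}_{k+1}(\lambda_0\partial^Ll(e^*)+N_E^L(e^*))+2\sigma B$.

The proof occupies Lemmas 5.2–5.5.

Put $\rho(t,x,v)=d_{F(t,x)}(v)$. This function is measurable in $t$ and Lipschitz of rank $1$ in each of $x$ and $v$. Its subdifferentials and envelopes are taken in $(x,v)$. We have
$$\partial^L\rho(t,x^*(t),\dot x^*(t))\subset N^L_{\operatorname{Gr}F(t,\cdot)}(x^*(t),\dot x^*(t)).\tag{5.1}$$
To see this, let $\bar v$ be a point of $F(t,x)$ nearest to $v$. Then $\rho(t,x',v'+v-\bar v)\le\rho(t,x,v)$ for all $(x',v')$ in the graph. Hence proximal subgradients at $(x,v)$ are proximal normals at $(x,\bar v)$, and (5.1) follows by taking limits.

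Let $Z=W^{1,1}\times\mathbb R^{2n}$, with norm $\|(x,e)\|=\|x\|+|e|$, and let $z^*=(x^*,e^*)$. A *family* is a continuous map from a $k$-space into $Z$. For $c\in\mathbb R$ define
$$G_c(x,e)=\max\Big\{l(e)-c,\ |\hat x-e|,\ \max_th(t,x(t))\Big\},$$
$$R(x,e)=\int_0^T\rho(t,x,\dot x)\,dt+d_E(e).$$
Both functions are nonnegative and Lipschitz of rank $C_0=c_0+T+2$. They vanish together exactly when $x$ is admissible, $e=\hat x$ and $J(x)\le c$. Set
$$K_1=\max\{4\exp(4T),c_E\},\quad K=C_0K_1,\quad C_*=12(1+K),\quad I_c=G_c+KR.$$

**Lemma 5.2.** *For every family $\phi$ whose second component lies in $W$, there is a family $\psi$ with*
$$R(\psi)=0,\qquad\|\psi-\phi\|\le K_1R(\phi).$$
*In particular, $G_c(\psi)\le I_c(\phi)$.*

*Proof.* Hypothesis [H4] corrects the second component. For the first, put
$$\|v\|_*=\int_0^T\exp(-4t)|v(t)|\,dt,\qquad \varrho(x)=\|\rho(\cdot,x,\dot x)\|_*.$$
The integrable selections of $F(\cdot,x(\cdot))$ form a closed decomposable set that is Lipschitz in $x$. On the open set $\{\varrho>0\}\subset W^{1,1}$, apply Theorem 3.1 with $g=\dot x$ and $\chi=\rho(\cdot,x,\dot x)+\varrho(x)$. A measurable choice of nearest points verifies its hypothesis. We obtain a continuous selection $v(x)$ with $\|v(x)-\dot x\|_*\le2\varrho(x)$. It extends continuously by $v(x)=\dot x$ where $\varrho(x)=0$.

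Let $(\mathcal Tx)(t)=x(0)+\int_0^tv(x)\,ds$. By Fubini's theorem,
$$\varrho(\mathcal Tx)\le\|\mathcal Tx-x\|_*\le\tfrac14\|v(x)-\dot x\|_*\le\tfrac12\varrho(x).$$
The iterates of $\mathcal T$ therefore converge locally uniformly. Their limit is a continuous map into $\{\varrho=0\}$ that moves $x$ by at most $4\exp(4T)\varrho(x)$. $\square$

We next introduce first order models of $I_c$. Let
$$\Gamma_\delta=\{(t,\gamma):\gamma\in\partial_x^Ch(t,x)\text{ for some }x\in x^*(t)+\delta B\text{ with }h(t,x)>0\},$$
and let $\Gamma=\bigcap_{\delta>0}\overline{\Gamma_\delta}$. This set is compact, and the convex hull of its section at $t$ is $\partial_x^>h(t,x^*(t))$. We have $h(t,x^*(t))=0$ whenever that section is nonempty. By compactness, every open set containing $\Gamma$ contains $\Gamma_\delta$ for small $\delta$.

Choose a sequence $(g_i)$ that is $L^1$-dense in the set of bounded measurable selections of $F(t,x^*(t))-\dot x^*(t)$. For $j\ge1$, let $\mathcal V_j$ be the convex set of *variations*
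$$V=(y_0,w,\eta,a)\in\mathbb R^n\times L^\infty\times\mathbb R^{2n}\times[0,j]^j$$
such that
$$\|w\|_\infty\le j,\qquad|y_0|+\|w\|_1+|\eta|+\sum_{i\le j}a_i\|g_i\|_1\le1.$$
To $V$ we associate the arc $y(t)=y_0+\int_0^t(w+\sum a_ig_i)\,ds$.

Let $\Theta_j$ be the set of *models* $\theta=(\nu,\xi,\zeta,\omega)$ such that:

- $\nu=(\nu_1,\nu_2)$ is measurable, $|\nu|\le2$, and $\nu(t)\in\partial^L\rho(t,(x^*(t),\dot x^*(t))+B/j)$ outside a set of measure at most $1/j$;
- $(\xi,\zeta)\in\operatorname{co}_{k+1}\big(\partial^Ll(e^*+B/j)\times\partial^Ld_E(e^*+B/j)\big)$;
- $\omega=(\omega_0,\omega_1)$ is a unit vector in $\mathbb R^{2n}$.

With the convention $\max\emptyset=-\infty$, define the convex function
$$\begin{aligned}\Sigma_\theta(V)={}&\max\Big\{\langle\xi,\eta\rangle,\ \langle\omega,\hat y-\eta\rangle,\ \max_{(t,\gamma)\in\Gamma}\langle\gamma,y(t)\rangle\Big\}\\&+K\int_0^T\big(\langle\nu_1,y\rangle+\langle\nu_2,w\rangle\big)dt+K\langle\zeta,\eta\rangle.\end{aligned}\tag{5.2}$$
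Put $\sigma_j=\sigma+1/j$. One of the following cases occurs.

**(A)** For every $j$ there is $\theta_j\in\Theta_j$ with $\Sigma_{\theta_j}\ge-\sigma_j$ on $\mathcal V_j$.

**(B)** For some $j$, every $\theta\in\Theta_j$ admits $V\in\mathcal V_j$ with $\Sigma_\theta(V)<-\sigma_j$.

**Lemma 5.3.** *In case (A), the conclusions of Proposition 5.1 hold.*

*Proof.* Fix $j$ and omit it from the notation. The first line of (5.2) is the maximum of
$$\lambda_0\langle\xi,\eta\rangle+\lambda_1\langle\omega,\hat y-\eta\rangle+\int_\Gamma\langle\gamma,y(t)\rangle\,d\mathfrak m$$
over $\lambda_0,\lambda_1\ge0$ and measures $\mathfrak m\ge0$ with $\lambda_0+\lambda_1+\mathfrak m(\Gamma)=1$. These triples form a weak* compact convex set, and the expression is affine and continuous in the triple and in $V$ separately. By the minimax theorem [25], one triple gives the lower bound $-\sigma_j$ for all $V\in\mathcal V_j$.

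Let $\mu$ be the time marginal of $\mathfrak m$, and let $\gamma(t)$ be the barycentre of its conditional measure at $t$. Define $p$ and $q$ by (4.1) and
$$\dot p=K\nu_1,\qquad q(T)=-\lambda_1\omega_1.$$
Integrating $\langle q,y\rangle$ by parts turns the lower bound into
$$\begin{aligned}&\langle\lambda_0\xi+K\zeta-\lambda_1\omega,\eta\rangle+\langle\lambda_1\omega_0-p(0),y_0\rangle\\&\qquad+\int\langle K\nu_2-q,w\rangle\,dt-\sum_{i\le j}a_i\int\langle q,g_i\rangle\,dt\ \ge-\sigma_j.\end{aligned}$$
Varying $\eta$ and $y_0$ separately gives
$$|\lambda_0\xi+K\zeta-\lambda_1\omega|\le\sigma_j,\qquad|(p(0),-q(T))-\lambda_1\omega|\le\sigma_j.\tag{5.3}$$
Testing with functions $w$ of modulus $j$ on sets of measure $1/j$ gives
$$\operatorname{meas}\{|K\nu_2-q|>\sigma_j\}<1/j.\tag{5.4}$$
Finally, if $i\le j$ and $\|g_i\|_1\ge1/j$, then
$$\int\langle q,g_i\rangle\,dt\le\sigma_j\|g_i\|_1.\tag{5.5}$$

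Now let $j\to\infty$ along a subsequence on which $\sum1/j<\infty$. We may assume that the finite dimensional quantities converge, that $\mathfrak m_j\to\mathfrak m$ and $\dot p_j\to\dot p$ weakly*, and that $p_j\to p$ uniformly. Define $\mu,\gamma,q$ from $\mathfrak m$ and $p$ as above. Then $q_j\to q$ almost everywhere and at $T$. Since $\mathfrak m$ is carried by $\Gamma$, conditions (v) and (vi) hold.

Conditions (a) and (d) follow from (5.3), the closedness of the graph of $\partial^L$, and $\partial^Ld_E(e^*)\subset N_E^L(e^*)$. When $k=\infty$, Carathéodory's theorem bounds the number of terms in this limit.

By (5.5) and density, $\int\langle q,g\rangle\,dt\le\sigma\|g\|_1$ for every bounded measurable selection $g$ of $F(t,x^*(t))-\dot x^*(t)$. These sets contain $0$, so measurable selection gives (c).

By (5.1), (5.4) and the Borel–Cantelli lemma, the following holds for almost every $t$. Each cluster point $(\alpha,\beta)$ of $K\nu^j(t)$ lies in the normal cone in (b) and satisfies $|\beta-q(t)|\le\sigma$. By Fatou's lemma, applied in countably many directions, $\dot p(t)$ lies almost everywhere in the convex hull of the cluster points of $\dot p_j(t)=K\nu_1^j(t)$. This proves (b). $\square$

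It remains to exclude (B). Fix the index $j$ that it provides. Define $G_c^r$, $R^r$ and $I_c^r$ by replacing $l,d_E,\rho$ with their envelopes $l^r,d_E^r,\rho^r$. By Lemma 3.3, they differ from $G_c$, $R$ and $I_c$ by $O(r)$, uniformly on $Z$ and in $c$.

**Lemma 5.4.** *In case (B), there is $\delta>0$ with the following property. Let $0<r\le\delta$, let $\phi:\Pi\to Z$ be a family with $\|\phi-z^*\|\le\delta$, and let $\tau:\Pi\to[0,r^2]$ be continuous. Then there is a family $\psi$ with $\|\psi-\phi\|\le2\tau$ such that, at every point of $\Pi$ and for every $c$,*
$$G_c^r(\phi)\ge r\quad\Longrightarrow\quad I_c^r(\psi)\le I_c^r(\phi)-\sigma_j\tau/2.$$

*Proof.* We work on the $k$-space $\Pi'=\{\tau>0\}$ and put $\psi=\phi$ elsewhere. The bound $\|\psi-\phi\|\le2\tau$ ensures continuity on all of $\Pi$.

Write $\phi=(x,e)$, suppressing the parameter $\pi$. Constants $C$ may depend on $j$ and the data, but not on $\delta,r,\tau,\phi,c$. Terms $o(1)$ tend to zero with $\delta$, with the same uniformity. Note that $\tau/r\le\delta$.

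*Step 1: endpoint subgradients.* For each $e_0\in\mathbb R^{2n}$ choose a pair in $D^rl(e_0)\times D^rd_E(e_0)$. The open sets $\{|e-e_0|<\tau^2\}$ cover $\Pi'$. Average the chosen pairs with a subordinate partition of unity having at most $k+1$ nonzero members at each point. This gives a continuous map $(\xi,\zeta)$. By (3.1), for $|\eta|\le1$,
$$\begin{aligned}l^r(e+\tau\eta)&\le l^r(e)+\tau\langle\xi,\eta\rangle+C\delta\tau,\\ d_E^r(e+\tau\eta)&\le d_E^r(e)+\tau\langle\zeta,\eta\rangle+C\delta\tau.\end{aligned}\tag{5.6}$$

*Step 2: subgradients of the integrand.* Let
$$\mathcal G(\pi)=\{(\mathsf z,\tau^2\nu)\in L^1:\nu(t)\in D^r\rho(t,\mathsf z(t))\text{ a.e.}\}.$$
Its values are closed and decomposable. It is lower semicontinuous because $\pi$ enters only through the factor $\tau^2$.

Apply Theorem 3.1 with $g=((x,\dot x),0)$ and $\chi=2\tau^2$. Its hypothesis is met by $\mathsf z=(x,\dot x)$ and any measurable choice of $\nu$, since $|\nu|\le\sqrt2$. As $\tau>0$, we obtain continuous maps $\mathsf z,\nu:\Pi'\to L^1$ with
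$$\nu(t)\in D^r\rho(t,\mathsf z(t)),\qquad|\mathsf z(t)-(x(t),\dot x(t))|\le2\tau^2\quad\text{a.e.}\tag{5.7}$$
We have $|x-x^*|\le\delta$ everywhere, and $|\dot x-\dot x^*|\le\sqrt\delta$ outside a set of measure at most $\sqrt\delta$. By Lemma 3.3, for small $\delta$ the model $(\nu,\xi,\zeta,\omega)$ belongs to $\Theta_j$ for every unit vector $\omega$.

*Step 3: a continuous descent variation.* Where $|\hat x-e|\ge r/2$, let $\Sigma_\pi$ be (5.2) with $\omega=(\hat x-e)/|\hat x-e|$. Elsewhere let $\Sigma_\pi$ be (5.2) with the entry containing $\omega$ omitted.

For fixed $V$, the function $\pi\mapsto\Sigma_\pi(V)$ is upper semicontinuous. By (B), the open sets $\{\pi:\Sigma_\pi(V)<-\sigma_j\}$, $V\in\mathcal V_j$, cover $\Pi'$. A partition of unity and convexity give a continuous $V=(y_0,w,\eta,a):\Pi'\to\mathcal V_j$ with
$$\Sigma_\pi(V(\pi))<-\sigma_j.\tag{5.8}$$

*Step 4: the new family.* Apply Lemma 3.2 to
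$$g=(1,|\dot x-\dot x^*|,g_1,|g_1|,\dots,g_j,|g_j|),\qquad\chi=\tau^2.$$
Use consecutive disjoint intervals of lengths $\tau a_1,\dots,\tau a_j$, starting at $0$. For small $\delta$ they fit in $[0,1)$. We get disjoint sets $A_1,\dots,A_j$ whose indicators depend continuously on $\pi$ in $L^1$. Let $A$ be their union. Define $\psi=(x',e')$ by
$$x'(0)=x(0)+\tau y_0,\qquad\dot x'=\dot x+\tau w+\sum_i1_{A_i}g_i,\qquad e'=e+\tau\eta.$$
This map is continuous, and $\|\psi-\phi\|\le\tau+j\tau^2\le2\tau$. Moreover,
$$\|x'-x-\tau y\|_\infty\le j\tau^2,\qquad\operatorname{meas}A\le C\tau,\qquad\int_A|\dot x-\dot x^*|\,dt\le C\delta\tau.\tag{5.9}$$

*Step 5: the penalty.* Outside $A$, (3.1), (5.7) and (5.9) give
$$\rho^r(t,x',\dot x')\le\rho^r(t,x,\dot x)+\tau\langle\nu,(y,w)\rangle+C\delta\tau.$$
On $A_i$ we use $\dot x^*+g_i\in F(t,x^*)$ to get
$$\rho^r(t,x',\dot x')\le\rho(t,x',\dot x')\le C\delta+|\dot x-\dot x^*|.$$
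We also have $\rho^r\ge0$ and $\tau\int_A|\langle\nu,(y,w)\rangle|\,dt\le C\tau^2$. Integrating, and using (5.6) and (5.9), we find
$$R^r(\psi)\le R^r(\phi)+\tau\Big(\int_0^T\langle\nu,(y,w)\rangle\,dt+\langle\zeta,\eta\rangle\Big)+C\delta\tau.\tag{5.10}$$

*Step 6: the maximum.* Let $m_\pi$ be the value of the maximum in the first line of $\Sigma_\pi(V(\pi))$. Then $|m_\pi|\le C$. Suppose that $G_c^r(\phi)\ge r$. We claim that
$$G_c^r(\psi)\le G_c^r(\phi)+\tau(m_\pi+o(1)).\tag{5.11}$$

The cost entry satisfies this bound by (5.6).

If $|\hat x-e|$, or one of the numbers $h(t,x(t))$, is less than $r/2$, its new value is at most $r/2+C\tau$. For small $\delta$ this is at most $r+\tau m_\pi$.

If $|\hat x-e|\ge r/2$, expansion of the Euclidean norm gives
$$|\hat x'-e'|\le|\hat x-e|+\tau\langle\omega,\hat y-\eta\rangle+C\tau^2/r.$$

If $h(t,x(t))\ge r/2$, then $h(t,\cdot)>0$ on the segment from $x(t)$ to $x'(t)$. Lebourg's mean value theorem [10] provides $(t,\gamma)\in\Gamma_{C\delta}$ such that
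$$h(t,x'(t))\le h(t,x(t))+\tau\langle\gamma,y(t)\rangle+C\tau^2.$$
If $\Gamma$ is empty, this case does not arise for small $\delta$. Otherwise $(t,\gamma)$ is within $o(1)$ of $\Gamma$. The arcs $y$ are uniformly bounded and uniformly Lipschitz, so $\langle\gamma,y(t)\rangle\le m_\pi+o(1)$. This proves (5.11).

Adding $K$ times (5.10) to (5.11) and using (5.8), we get
$$I_c^r(\psi)\le I_c^r(\phi)+\tau(-\sigma_j+o(1)).$$
The lemma follows for small $\delta$. $\square$

**Lemma 5.5.** *In case (B), $|dJ|_k(x^*)\ge\sigma_j/C_*$.*

*Proof.* Take $\delta$ from Lemma 5.4, reduced so that $e^*+\delta B\subset W$. Let $x_\pi$ be a continuous family of admissible arcs close to $x^*$, parametrized by a $k$-space, and let $s\ge0$ be continuous and uniformly small. Put
$$\phi_0=(x_\pi,\hat x_\pi),\qquad c=J(x_\pi)-\sigma_js/C_*.$$
Then $R(\phi_0)=0$ and $G_c(\phi_0)=\sigma_js/C_*$.

Suppose that $\phi_i$ has been constructed with $R(\phi_i)=0$. Write
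$$b_i=G_c(\phi_i),\qquad s_i=(b_i-2^{-i})^+/(2C_0).$$
Choose a small constant $r>0$ and an integer $N$ with $\sup s_i/N\le r^2$. Apply Lemma 5.4 $N$ times with $\tau=s_i/N$, and call the result $\tilde\phi$.

The total displacement is at most $2s_i$. At points where $s_i>0$, we therefore have $G_c\ge2^{-i}$ at every stage. Hence $G_c^r\ge r$ there if $r$ is small enough. Taking $r$ small enough also to absorb the approximation errors, we obtain
$$I_c(\tilde\phi)\le b_i-\sigma_js_i/2+2^{-i},\qquad R(\tilde\phi)\le2C_0s_i.$$
Lemma 5.2 now gives a family $\phi_{i+1}$ with $R(\phi_{i+1})=0$ and
$$\|\phi_{i+1}-\phi_i\|\le2(1+K)s_i,\qquad b_{i+1}\le b_i-\sigma_js_i/2+2^{-i}1_{\{s_i>0\}}.\tag{5.12}$$
The indicator may be inserted because nothing moves where $s_i=0$.

At a given parameter value, the first index $i$ with $s_i>0$ satisfies $2^{-i}<b_0$. Summing (5.12) therefore yields
$$b_i+\frac{\sigma_j}2\sum_{\ell<i}s_\ell\le3b_0,\qquad\|\phi_i-\phi_0\|\le\frac{12(1+K)b_0}{\sigma_j}=s.\tag{5.13}$$
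In particular $2s_i\le3b_0$. So, by induction, all intermediate families stay within $\delta$ of $z^*$, provided $\sup\|x_\pi-x^*\|$ and $\sup s$ are below a fixed positive threshold. This justifies the construction.

With $\beta=\min\{1,\sigma_j/(4C_0)\}$, (5.12) also gives
$$b_{i+1}\le(1-\beta)b_i+2^{1-i}.$$
Thus $\sum_i\sup b_i<\infty$, and the $\phi_i$ converge uniformly to a family on which $R=G_c=0$. Its first component is admissible. By (5.13) it lies within distance $s$ of $x_\pi$, and its cost is at most $J(x_\pi)-\sigma_js/C_*$. $\square$

Since $\sigma_j>\sigma=C_*|dJ|_k(x^*)$, Lemma 5.5 excludes (B). Proposition 5.1 follows from Lemma 5.3.

We now return to $(P)$. Following [12], introduce the state $\mathbf x=(x,x^0,x^1)\in\mathbb R^n\times\mathbb R\times\mathbb R^m$ and define
$$F(t,\mathbf x)=\big\{\big(f(t,\bar x,u),\,L(t,\bar x,u),\,c_u(t)(u-u^*(t))\big):u\in S(t,\bar x)\big\},$$
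where $\bar x$ is the projection of $x$ onto $X_\varepsilon(t)$. Extend $h$ by the same projection, and modify $l$ away from $e^*$ to make it globally Lipschitz. Use the cost $l(\hat x)+x^0(t_1)$, and add the conditions $x^0(t_0)=0$ and $x^1(t_0)=0$. The new endpoint set still satisfies [H4].

The multifunction $F$ is measurable in $t$ and has nonempty closed values. It is Lipschitz with the integrable rank $c_F=1+c_x+2c_uc_S$. The new time variable $\int_{t_0}^tc_F\,ds$ reduces this rank to $1$. This change preserves the $W^{1,1}$ norm and, when $\sigma=0$, the form of all conclusions of Proposition 5.1.

Near the reference process, admissible arcs correspond bijectively to elements of $\mathcal A$, and their distance lies between $\Delta$ and a multiple of $\Delta$. The $k$-slope for the inclusion is therefore at most the $k$-slope for $(P)$, which is zero. Apply Proposition 5.1 with $\sigma=0$.

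Neither $F$ nor $h$ depends on $x^0$ or $x^1$, so the corresponding costates are constant. By (d) they equal $-\lambda_0$ and $0$. Conditions (i) and (iii)–(vi) follow.

For (ii), consider a proximal normal to $\operatorname{Gr}F(t,\cdot)$ at a point close to the reference point. Omitting its zero components, write it as $(\alpha',q',q^0,\beta)$. The corresponding pair $(x,u)$ minimizes
$$-\langle\alpha',x\rangle-\langle q',f\rangle-q^0L-c_u\langle\beta,u\rangle$$
locally over $S(t)$, up to a quadratic term centred at that pair. Hence
$$(\alpha',c_u\beta)\in\partial^L_{x,u}\big(-\langle q',f\rangle-q^0L\big)(t,x,u)+N^L_{S(t)}(x,u).$$
Since $c_u(t)>0$, convergence of the graph points to the reference point forces $u\to u^*(t)$. Passing to the limit as $(q',q^0,\beta)\to(q(t),-\lambda_0,0)$ shows that (b) implies (ii). This proves Theorem 4.1. $\square$

## 6. PROOFS OF THE MINIMAX RESULTS

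*Proof of Proposition 4.3.* We use Ekeland's principle on a space of maps, as in [1].

Let $\phi\in\mathcal F$, and let $\Pi_{\max}$ be the set where $J(\phi)$ is maximal. This set is compact and misses $\Pi_0$. Suppose that $|dJ|_k>\sigma>0$ on $\phi(\Pi_{\max})$.

Cover $\Pi_{\max}$ by finitely many open sets $\Pi_i$, disjoint from $\Pi_0$. Choose them so that each $\phi(\Pi_i)$ lies within half the radius of a ball on which Definition 2.1 applies with rate $\sigma$. Take continuous $\chi_i\ge0$, supported in $\Pi_i$, whose sum is at most $1$ everywhere and equals $1$ near $\Pi_{\max}$.

For small $\tau>0$, apply the definition successively on the sets $\Pi_i$, with $s=\tau\chi_i$. The result is $\psi\in\mathcal F$ with
$$\max_\Pi\Delta(\psi,\phi)\le\tau,\qquad\max_\Pi J(\psi)\le\max_\Pi J(\phi)-\sigma\tau.\tag{6.1}$$

If $\phi$ attains $c^*$, (6.1) is impossible for every $\sigma>0$. Lower semicontinuity of the slope then gives the second assertion.

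In general, $\mathcal F$ is complete for the uniform distance. For each $\sigma>0$, Ekeland's principle gives $\phi$ with $\max J(\phi)\le c^*+\sigma$ and
$$\max J(\psi)\ge\max J(\phi)-\tfrac\sigma2\max\Delta(\psi,\phi)\qquad\text{for all }\psi\in\mathcal F.$$
This excludes (6.1), so some point of $\phi(\Pi_{\max})$ has $k$-slope at most $\sigma$. $\square$

*Proof of Theorem 4.4.* By [A1], all admissible trajectories are uniformly bounded and uniformly Lipschitz. We may modify $l$ and $h$ outside a large ball to make them globally Lipschitz. The reduction in Section 5 is then global, and its time change is affine. Proposition 5.1 applies at every admissible process with the same constant $C_*$.

We show that every sequence $(x_i,u_i)$ whose $k$-slopes tend to zero has a convergent subsequence.

Apply Proposition 5.1 at each term. Write $\lambda_i$ for the cost multiplier, $\sigma_i\to0$ for the error, and $p_i,q_i$ for the costates of the original state. The two additional costates are constant and lie within $2\sigma_i$ of $-\lambda_i$ and $0$. Limiting normals to the graph of a multifunction of Lipschitz rank $c$ satisfy $|\alpha|\le c|\beta|$. Thus (b) and (d) give
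$$|\dot p_i|\le C(|q_i|+\lambda_i+\sigma_i),\qquad|q_i(t_1)|\le C(\lambda_i+\sigma_i).\tag{6.2}$$
Also $\gamma_i=\nabla h(x_i)$, and (c) gives
$$H(t,x_i,u_i,q_i,\lambda_i)\ge\max_{u\in S(t,x_i)}H(t,x_i,u,q_i,\lambda_i)-C\sigma_i\quad\text{a.e.}\tag{6.3}$$

By (6.2) and Gronwall's lemma, $\sup|q_i|\le C(\lambda_i+\|\mu_i\|+\sigma_i)$. Condition (a) then shows that, for large $i$, the numbers $\lambda_i+\|\mu_i\|$ are bounded above and away from zero. In particular, the $q_i$ have uniformly bounded variation. Pass to a subsequence along which $x_i\to x$ uniformly, $\dot x_i\to\dot x$ and $\mu_i\to\mu$ weakly*, $\lambda_i\to\lambda_0$, and $q_i\to q$ pointwise. Then $h(x)\le0$, and $\mu$ is supported where $h(x)=0$.

Suppose that $\lambda_0=0$. Then $\mu\ne0$, and $\bar t=\max\operatorname{supp}\mu$ exceeds $t_0$ by [A2]. From (6.2),
$$\Big|q(t)+\int_{[t,t_1]}\nabla h(x)\,d\mu\Big|\le C\int_t^{t_1}|q|\,ds\quad\text{a.e.}$$
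Put $m(t)=\mu([t,t_1])$. This function is nonincreasing, positive before $\bar t$ and zero after $\bar t$. Gronwall's lemma gives $|q|\le Cm$ almost everywhere. Hence, outside a null set,
$$q(t)/m(t)\to-\nabla h(x(\bar t))\qquad\text{as }t\uparrow\bar t.$$
Taking weak limits in (6.3) gives
$$\langle q,\dot x\rangle\ge\max_{u\in S(t,x)}\langle q,f(t,x,u)\rangle\quad\text{a.e.}$$
Divide by $m(t)$ and use [A2] together with the Lipschitz bounds in [A1]. We find that $\frac d{dt}h(x(t))<0$ almost everywhere on an interval ending at $\bar t$. This contradicts $h(x(t))\le0=h(x(\bar t))$.

Thus $\lambda_0>0$. By (6.3) and [H2], for almost every $t$ each cluster point of $u_i(t)$ maximizes $H(t,x(t),\cdot,q(t),\lambda_0)$ on $S(t,x(t))$. By [A3] and boundedness, $u_i$ converges almost everywhere and in $L^1$. The subsequence therefore converges in $\mathcal A$.

For part (a), apply this compactness to the sequence of Proposition 4.3. Its limit is $k$-critical and has cost $c^*$, so Theorem 4.1 applies to it. The preceding argument, applied to a constant sequence, shows that the multipliers constructed in Section 5 have $\lambda_0>0$. Divide them by $\lambda_0$.

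For part (b), denote the minimizers by $z_0,z_1$, with $J(z_0)\ge J(z_1)$. Choose $\delta>0$ with $2\delta<\Delta(z_0,z_1)$ so that $z_0$ is the only minimizer on the closed ball of radius $2\delta$ about it.

Suppose that the infimum of $J$ on the sphere of radius $\delta$ equals $J(z_0)$. Ekeland's principle on the ball then gives a sequence approaching that sphere, with costs tending to $J(z_0)$ and slopes tending to zero. A limit point is a second minimizer in the ball, which is impossible.

Every path from $z_0$ to $z_1$ meets the sphere. Hence (4.2) holds for $\Pi=[0,1]$ and $\Pi_0=\{0,1\}$, and part (a) applies with $k=1$. $\square$
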